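# Ergodicity of Rao and Teh's algorithm for CTBNs with vanishing intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao and Teh's Gibbs sampler for a hidden continuous time Bayesian network is known to be geometrically ergodic when the parents of a node can alter its intensities but cannot make them vanish. We determine what happens when they can. If only this assumption is dropped, the sampler converges at least at a stretched exponential rate on each of finitely many communicating classes, and the best exponent can be arbitrarily small. A spectral gap survives for acyclic networks, for the standard epidemic models and for strictly positive likelihoods. No such guarantee holds in general, even for two nodes. Irreducibility is undecidable, for one explicit network it is equivalent to the $3n+1$ conjecture, and an irreducible sampler can violate any prescribed computable rate of convergence.

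## 1. Introduction

A continuous time Bayesian network (CTBN) is a Markov jump process with several coordinates, called nodes, each of which jumps at rates determined by its parents in a directed graph (Schweder, 1970; Nodelman, Shelton and Koller, 2002). In many models the parents decide whether a transition can happen at all. A person with no infectious neighbour cannot be infected, and a reaction stops when its catalyst is absent.

For a partially observed network, the posterior distribution of the trajectory is commonly sampled one node at a time. El-Hay, Friedman and Kupferman (2008) draw the path of a node from its exact conditional distribution. Rao and Teh (2012, 2013) use a cheaper update based on virtual jumps. Fintzi et al. (2017) use related single-individual updates for epidemics.

Miasojedow and Niemiro (2016, 2017) proved geometric ergodicity of Rao and Teh's algorithm, and Zhang and Rao (2021) treated a variant for a single process with unknown parameters. As far as we know, the most general rate theorem for networks is Theorem 9 of Miasojedow and Niemiro (2017). Besides bounds on the tuning parameters, it makes two assumptions. Its Assumption 1 says that each hidden node can travel between any two states by transitions which its parents never forbid. Its Assumption 4 says that the set of possible transitions does not depend on the parents at all. This excludes the examples above. We ask what the sampler does without it, and give an answer in three parts.

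- If Assumption 4 alone is removed, convergence on each communicating class is at least as fast as $\exp(-cm^\alpha)$. Geometric ergodicity can fail, and no $\alpha>0$ serves all networks (Theorem 2).
- Loss of the spectral gap requires both a cycle of nodes that block each other and evidence that excludes some states. It never happens in the usual epidemic models (Theorem 11).
- If both assumptions are removed, irreducibility is undecidable and implies no computable rate (Theorem 14).

The upper bounds come from comparing Dirichlet forms along paths, in the manner of Diaconis and Saloff-Coste (1993), and from weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022). The idea that a sampler of paths may have to solve a hard rewriting problem, passing through much longer paths on the way, appears in Hastings and Freedman (2013) for quantum Monte Carlo and in Balasubramanian et al. (2023) for spin chains. Undecidable questions about random walks are studied by Gamarnik (2002). The constructions below must withstand updates that redraw the whole history of a node at once. Our undecidability proof starts from the generalised Collatz problem of Conway (1972) and Kurtz and Simon (2007).

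Sections 2 and 3 describe the model and the algorithm. Section 4 contains the stretched exponential bounds, Section 5 the geometrically ergodic cases, and Section 6 the results on general networks.

We write $[n:m]=\{n,\dots,m\}$. The letters $c$ and $C$ denote positive finite constants that may change between lines. They may depend on the network, the evidence and the tuning of the algorithm, all of which are fixed.

## 2. Hidden continuous time Bayesian networks

Let $\mathcal N$ be the set of nodes of a finite directed graph without self-loops. Node $w$ has a finite state space $\mathcal S_w$. When its parents are in configuration $a$, it jumps from $s$ to $s'\ne s$ with intensity $Q_w(a;s,s')\ge0$. Put $Q_w(a;s)=\sum_{s'\ne s}Q_w(a;s,s')$. Any pattern of zeros is allowed.

The process runs on $[0,\tau]$. We observe the full paths of the nodes outside a set $\mathcal W$ of hidden nodes. We may also have observations at finitely many fixed times, whose likelihoods are nonnegative functions of the current configuration. Let $0=\theta_0<\dots<\theta_k=\tau$ consist of the endpoints, these times and the jump times of the observed nodes. The intervals $(\theta_{j-1},\theta_j)$ are called *periods*.

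From now on $X$ is the hidden trajectory, with values in $\mathcal S=\prod_{w\in\mathcal W}\mathcal S_w$. It is right continuous and has finitely many jumps, each at a single node and none at the times $\theta_j$. Let $J_w(X)$ be the set of jump times of node $w$, let $|X|$ be the total number of jumps, and let $X_{-w}$ be the paths of the nodes other than $w$.

Let $\lambda$ be counting measure for the successive states times Lebesgue measure for the ordered jump times. The posterior $\Pi$ has $\lambda$-density

$$
p(X)\propto\prod_{j=0}^kG_j(X(\theta_j))\prod_{w\in\mathcal W}\prod_{t\in J_w(X)}Q_w\big(X_{{\rm pa}(w)}(t);X_w(t-),X_w(t)\big)\,
\exp\Big[-\int_0^\tau\sum_{w\in\mathcal N}Q_w\big(X_{{\rm pa}(w)}(t);X_w(t)\big)dt\Big].
\tag{1}
$$

The functions $G_j\ge0$ collect the initial distribution, the likelihoods and the intensities of the observed jumps. A trajectory is *admissible* if the right side of (1) is positive. We assume that one exists, and consider only admissible trajectories.

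The *word* of $X$ lists, period by period, the successive configurations visited by $X$. Admissibility depends only on the word. A *cell* is the set of trajectories with a given admissible word. It is a product of open simplices.

There are at most $C^{n+1}$ cells with $n$ jumps, each of volume between $c^n/n!$ and $C^n/n!$. Every nonzero factor in (1) lies between two positive constants. Hence, for every cell $u$ with $n$ jumps,

$$
\Pi(u)\ge c^{n+1}/n!,\qquad \Pi(|X|\ge n)\le C^{n+1}/n!.
\tag{2}
$$

Likewise, if $X$ and $X'$ coincide outside a closed interval containing at most $H$ jumps of each, then

$$
p(X)\le C_H\,p(X').
\tag{3}
$$

## 3. Rao and Teh's algorithm and its communicating classes

The algorithm uses selection probabilities $\pi_w>0$ and instrumental intensities $R_w(t;s)$. We always assume

$$
0<\varepsilon\le R_w(t;s)-Q_w(a;s)\le r^{\max}<\infty .
$$

This follows from Assumptions 1–3 of Miasojedow and Niemiro (2017, Theorem 9). Put $\rho_w(t;X)=R_w(t;X_w(t))-Q_w(X_{{\rm pa}(w)}(t);X_w(t))$.

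> **Algorithm 1.** One step of the sampler, from $X$ to $X'$.
>
> Choose $w\in\mathcal W$ with probability $\pi_w$.
>
> **(V)** Draw a Poisson process $V$ of virtual jumps with intensity $\rho_w(\cdot\,;X)$. Put $T=J_w(X)\cup V$.
>
> **(S)** Draw $X'$ from the conditional law of the trajectory given $T$ and $X_{-w}$.

Stage (S) refers to the joint density of $(X,V)$, which is

$$
p(X)\prod_{t\in V}\rho_w(t;X)\exp\Big[-\int_0^\tau\rho_w(t;X)dt\Big]\ \ge\ p(X)\,\varepsilon^{|V|}e^{-r^{\max}\tau}.
\tag{4}
$$

The reference measure is $\lambda(dX)\,dV$, where $dV$ is Lebesgue measure on increasing sequences of each finite length. Every admissible $X'$ with $X'_{-w}=X_{-w}$ and $J_w(X')\subseteq T$ has positive probability in stage (S).

Let $A$ be the transition kernel. Put $f_w(T,X_{-w})=\mathbb E[f(X)\mid T,X_{-w}]$, the expectation being taken under (4). Each update is a data augmentation step, so $A$ is self-adjoint on $L^2(\Pi)$ and $0\le A\le I$. Its Dirichlet form is

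$$
\mathcal E(f)=\langle f,(I-A)f\rangle=\sum_{w\in\mathcal W}\pi_w\,\mathbb E\big(f(X)-f_w(T,X_{-w})\big)^2 .
\tag{5}
$$

Two cells are *adjacent* if they contain trajectories that differ at only one node. A *class* is the union of the cells in a connected component of this relation.

**Lemma 1.** *Every class is closed. The sampler restricted to it is aperiodic and is irreducible with respect to the restriction of $\Pi$.*

*Proof.* Closedness is clear, and $A(X,\{X\})>0$ gives aperiodicity.

Let $X,X'$ lie in one cell, with jump times $t_1<\dots<t_n$ and $t_1'<\dots<t_n'$. Replace $t_i$ by $t_i'$ one index at a time. First treat the indices with $t_i'<t_i$, in increasing order, and then the others, in decreasing order. The times stay ordered and within their periods, so all intermediate trajectories lie in the cell. We call this the *route* from $X$ to $X'$. Each move can be made by Algorithm 1 with $V=\{t_i'\}$. Thus $A^n(X,\cdot)$ has a component with positive density on the cell.

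Now let $u,u'$ be adjacent through node $w$. Any $X\in u$ can be turned into a member of $u'$ by keeping $X_{-w}$ and placing the jumps of $w$ in prescribed gaps. Stage (V) supplies such times with positive probability, so $A(X,u')>0$. ∎

In particular, the sampler is irreducible if and only if there is one class. Let $\Pi_{\mathcal C}$ be the posterior conditioned on a class $\mathcal C$. We measure convergence on $\mathcal C$ by

$$
\gamma(m)=\sup_{|f|\le1}\|A^mf-\Pi_{\mathcal C}f\|_{L^2(\Pi_{\mathcal C})}.
$$

If the initial law has density $h\in L^2(\Pi_{\mathcal C})$, then the total variation error after $m$ steps is at most $\|h\|\gamma(m)$.

We use the following known fact (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). A reversible, irreducible and aperiodic chain converges geometrically in total variation from almost every starting point if and only if its operator has norm less than one on the mean zero functions in $L^2$. This is what we mean by geometric ergodicity. It forces $\gamma(m)$ to decay exponentially.

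## 4. Main result

A transition $s\to s'$ of node $w$ is *free* if $Q_w(a;s,s')>0$ for every $a$. Assumption 1 of Miasojedow and Niemiro is equivalent to the following condition.

**(F)** For each $w\in\mathcal W$, the free transitions form a strongly connected graph on $\mathcal S_w$.

**Theorem 2.**

1. *Under (F) there are finitely many classes, and there is $\alpha>0$ such that on each of them*
$$\gamma(m)\le C\exp(-cm^\alpha).$$
2. *Let $d\ge3$ be an integer. On any graph with a directed cycle of hidden nodes there is a CTBN satisfying (F), with evidence, for which the sampler is irreducible and*
$$\gamma(m)\ge\exp\big(-Cm^{1/(d-1)}\log m\big),\qquad m\ge2.$$
*This sampler is not geometrically ergodic.*

The reason for this rate is that a trajectory with $n$ jumps may have to acquire several new jumps in a gap of length about $1/n$ before it can lose any. The waiting time is then a power of $n$, while such trajectories have mass $\exp(-O(n\log n))$.

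The first three auxiliary results do not require (F).

A *$w$-pair* is a pair $(X,X')$ with $X_{-w}=X'_{-w}$. Its *new times* are $V=J_w(X')\setminus J_w(X)$. Define a measure on $w$-pairs by

$$
\int\psi\,d\Lambda_w=\iint\sum_{X'}\psi(X,X')\,dV\,\lambda(dX),
$$

where the sum is over the $w$-pairs $(X,X')$ with new times $V$. Thus $\Lambda_w$ is counting measure for the discrete data times Lebesgue measure for the times at which at least one of $X,X'$ jumps. In particular, it is invariant under exchange of $X$ and $X'$.

**Lemma 3.** *Let $\mathcal P$ be a measurable set of $w$-pairs, invariant under exchange. Assume that*

1. *the members of each pair coincide outside a closed interval containing at most $H$ jumps of each;*
2. *for all $X$ and $V$, at most $H$ pairs $(X,X')\in\mathcal P$ have new times $V$.*

*Then, with $C_H$ not otherwise depending on $\mathcal P$,*
$$\int_{\mathcal P}\big(f(X)-f(X')\big)^2p(X)\,d\Lambda_w\le C_H\,\mathcal E(f).$$

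*Proof.* Put $T=J_w(X)\cup J_w(X')$. We have

$$
(f(X)-f(X'))^2\le2\big(f(X)-f_w(T,X_{-w})\big)^2+2\big(f(X')-f_w(T,X_{-w})\big)^2 .
$$

By symmetry and (3), it is enough to integrate the first square. Its integral is at most

$$
H\iint_{|V|\le H}\big(f(X)-f_w(J_w(X)\cup V,X_{-w})\big)^2p(X)\,dV\,\lambda(dX).
$$

Now apply (4) and (5). ∎

Let $\bar f(u)$ be the $\lambda$-average of $f$ over a cell $u$, and put

$$
D_H(f)=\sum_{w\in\mathcal W}\int_{|X|,|X'|\le H}\big(f(X)-f(X')\big)^2d\Lambda_w .
$$

**Lemma 4.** *Let $u_0,\dots,u_l$ be a chain of adjacent cells, each with at most $H$ jumps. Then, with $C$ depending on the chain,*
$$\int_{u_0}\big(f-\bar f(u_l)\big)^2d\lambda\le C\,D_H(f).$$

*Proof.* Let $u$ be a cell with $1\le n\le H$ jumps. For $X,X'\in u$, let $X^0,\dots,X^n$ be the route from $X$ to $X'$. Then

$$
(f(X)-f(X'))^2\le n\sum_{i=1}^n\big(f(X^{i-1})-f(X^i)\big)^2 .
$$

Split $u\times u$ into at most $2^n$ parts according to the set $\{i:t_i'<t_i\}$. On each part, $(X^{i-1},X^i)$ is a $w$-pair for a fixed $w$. It is described by $n+1$ of the $2n$ time coordinates, and $\Lambda_w$ is Lebesgue measure in those coordinates. The remaining coordinates contribute a factor of at most $\tau^{n-1}$. Integrating over $u\times u$ gives

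$$
\int_u(f-\bar f(u))^2d\lambda\le C\,D_H(f).
\tag{6}
$$

For $n=0$ this is trivial.

Let $u,u'$ be adjacent through $w$. The restriction of $\Lambda_w$ to $u\times u'$ has positive finite mass, and both its marginals are at most $C\lambda$. Integrate against it the inequality

$$
(\bar f(u)-\bar f(u'))^2\le3(\bar f(u)-f(X))^2+3(f(X)-f(X'))^2+3(f(X')-\bar f(u'))^2 .
$$

By (6), we obtain $(\bar f(u)-\bar f(u'))^2\le C D_H(f)$. The triangle inequality along the chain completes the proof. ∎

Fix a class $\mathcal C$ and a cell $u^*\subseteq\mathcal C$. Call $f\in L^2(\Pi)$ *centred* if it vanishes outside $\mathcal C$ and $\bar f(u^*)=0$. Subtracting a constant on $\mathcal C$ does not change $\mathcal E(f)$.

**Proposition 5** (Local Poincaré Inequality). *For every $h$ there is $C_h$ such that all centred $f$ satisfy*
$$\int_{|X|\le h}f^2\,d\Pi\le C_h\,\mathcal E(f).$$

*Proof.* Join each of the finitely many cells of $\mathcal C$ with at most $h$ jumps to $u^*$. Let $H$ bound the number of jumps in these chains. On $\{|X|\le H\}$ the density $p$ lies between two positive constants. Lemma 4 therefore bounds the integral by $CD_H(f)$. Lemma 3, with the interval $[0,\tau]$ and a larger $H$, bounds this by $C\mathcal E(f)$. ∎

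A *window* is an open subinterval $I$ of a period. Given $s,s'\in\mathcal S$, consider the paths $Z$ on $I$ from $s$ to $s'$ all of whose jumps have positive intensity. They are the admissible trajectories of a CTBN on $I$ with both endpoints observed. So the preceding definitions and Lemma 4 apply to them. We write $D_H^I$ for the corresponding form and put

$$
L=5+\sum_{w\in\mathcal W}|\mathcal S_w|.
$$

**Lemma 6.** *Assume (F). Every cell of paths on a window is joined by a chain of adjacent cells to one with at most $L-5$ jumps. Moreover, there are $H\ge2L$ and $C$ such that, for every window of length $\delta\le1$, all $s,s'$ and all $f$,*

$$
\int_{L\le|Z|\le2L}f^2d\lambda\le C\delta^{-2H}D^I_H(f)+C\delta^5\int_{|Z|\le L-5}f^2d\lambda .
\tag{7}
$$

*Proof.* Replace a non-free jump of a node by a succession of free jumps with the same initial and final state, placed so that no other node jumps in between. The jumps of the other nodes see the same configurations as before, so the new path is admissible. Repeat until all jumps are free. Then replace the path of each node in turn by a shortest free path with the same endpoints. This proves the first claim.

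There are finitely many periods, pairs $(s,s')$ and words with at most $2L$ jumps. Fix a chain for each of them, and let $H\ge2L$ bound the number of jumps in all these chains. If time is rescaled so that $\delta=1$, then (7) follows from Lemma 4 and the inequality $\bar f(u_l)^2\le\lambda(u_l)^{-1}\int_{u_l}f^2d\lambda$.

Returning to length $\delta$ multiplies an integral over $n$ time coordinates by $\delta^n$. On the left of (7) we have $n\ge L$. In the two terms on the right we have $n\le2H$ and $n\le L-5$, respectively. This gives the stated powers. ∎

**Proposition 7** (Weak Poincaré Inequality). *Under (F) there are $\kappa$ and $C$ such that, for all $N\ge1$ and all centred $f$,*
$$\int_{|X|\le N}f^2d\Pi\le CN^\kappa\,\mathcal E(f).$$

*Proof.* Put $a_n=\int_{|X|=n}f^2d\Pi$, and let $n$ be large.

*Choice of a window.* If $|X|=n$, then some period contains $n'\ge n/k$ jumps. Cut it into $M=\lfloor n'/L\rfloor$ equal parts. Outside a null set, no jump falls on a cut. The average number of jumps in a part lies in $[L,2L)$.

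If some part contains between $L$ and $2L$ jumps, take it as the window. Otherwise a part with fewer than $L$ jumps is next to one with more than $2L$. Extend the former into the latter until it contains exactly $L$ jumps and has the next jump as its endpoint. In both cases the window contains between $L$ and $2L$ jumps, and its length lies in $[c_0/n,C_0/n]$ for fixed $c_0,C_0$.

Each endpoint of this window is specified in one of two ways. It is a point $\theta_{j-1}+i(\theta_j-\theta_{j-1})/M$ with $0\le i\le M\le n$, or it is the $i$th jump for some $i\le n$. Here jumps are counted from the left for the left endpoint and from the right for the right endpoint. A pair of such specifications is called a *type*. There are at most $Cn^4$ types.

*Estimate for one type.* Fix a type. Consider all trajectories, with any number of jumps, for which it specifies a window of length in $[c_0/n,C_0/n]$ with between $n-2L$ and $n-L$ jumps outside it. Write such a trajectory as $(F,Z)$. Here $Z$ is the path in the window, and $F$ consists of the rest of the trajectory and the initial and final states of $Z$.

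Because of the way jumps are counted, changing $Z$ changes neither the window nor $F$. Hence $\lambda$ disintegrates as $\lambda(dF)\lambda(dZ)$. By (3), for fixed $F$ the values $p(F,Z)$ with $|Z|\le H$ agree up to a bounded factor.

Apply (7) to $f(F,\cdot)$, multiply by $\inf_{|Z|\le H}p(F,Z)$ and integrate over $F$. The $w$-pairs $((F,Z),(F,Z'))$ with $|Z|,|Z'|\le H$ satisfy Lemma 3 with a constant independent of $n$ and of the type. Indeed, the first member determines the window. Given the new times, the second member is then determined by its values after at most $2H$ known times.

The first term on the right of (7) thus contributes at most $Cn^{2H}\mathcal E(f)$. The second involves only trajectories with between $n-2L$ and $n-5$ jumps.

*Summation.* Adding over the types, we get

$$
a_n\le Cn^{2H+4}\mathcal E(f)+\frac Cn\sum_{i=n-2L}^{n-5}a_i .
$$

For $n$ above a fixed $n_0$, the last term is at most $\frac12\max_{i<n}a_i$. Proposition 5 covers $n\le n_0$. Induction gives $a_n\le C(n+1)^{2H+4}\mathcal E(f)$ for all $n$, so we can take $\kappa=2H+5$. ∎

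*Proof of Theorem 2, part 1.* Apply the first claim of Lemma 6 to each period. Every class then contains a cell with at most $kL$ jumps, so there are finitely many classes.

Fix a class, and take variances and Dirichlet forms under $\Pi_{\mathcal C}$. A function with $|f|\le1$ is bounded by $2$ after centring. Proposition 7 and (2) give, for some $C_1\ge1$,

$$
\operatorname{Var}f\le C_1N^\kappa\mathcal E(f)+C_1e^{-N}.
$$

Let $v_m=\operatorname{Var}(A^mf)$. Since $I-A^2\ge I-A$, we have $v_m-v_{m+1}\ge\mathcal E(A^mf)$. Applying the last display to $A^mf$ yields

$$
v_{m+1}-C_1e^{-N}\le\Big(1-\frac1{C_1N^\kappa}\Big)\big(v_m-C_1e^{-N}\big).
$$

Hence $v_m\le\exp(-m/(C_1N^\kappa))+C_1e^{-N}$. Choose $N=\lceil m^{1/(\kappa+1)}\rceil$. ∎

All our lower bounds use the following standard estimate. Put $\Phi(B)=\int_BA(X,B^c)\,\Pi(dX)$.

**Lemma 8.** *If there is one class and $v=\Pi(B)\Pi(B^c)>0$, then*
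$$\gamma(m)\ge\sqrt v\,\big(1-\Phi(B)/v\big)^m.$$

*Proof.* Let $f=\mathbb I_B-\Pi(B)$. Then $\|f\|^2=v$ and $\mathcal E(f)=\Phi(B)$. The spectrum of $A$ lies in $[0,1]$, so Jensen's inequality gives $\langle f,A^mf\rangle\ge v(1-\Phi(B)/v)^m$. On the other hand, $\langle f,A^mf\rangle\le\sqrt v\,\gamma(m)$. ∎

*Proof of Theorem 2, part 2.* Let $1\to2\to\dots\to\ell\to1$ be the cycle, where $\ell\ge2$. Give all other nodes a single state. Each node of the cycle has state space $\mathbb Z_{2d}$ and two kinds of transitions, both of intensity one:

- free steps $s\to s+1$;
- *shortcuts* $s\to s+d$ for $s\in\{0,d\}$, allowed at node $1$ when $X_\ell=s$, and at node $w\ge2$ when $X_{w-1}=s+d$.

The rule for shortcuts is that of the token ring of Dijkstra (1974). All nodes start at $0$ and are observed to be at $0$ at time $\tau$. Condition (F) holds. The procedure in Lemma 6 turns any trajectory into the constant one, so there is one class.

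If only shortcuts are used, the order of the jumps is forced. Nodes $1,\dots,\ell$ move to $d$ in turn and then return to $0$ in turn. Let $B_n$ be the cell consisting of $n$ such rounds. It has $2\ell n$ jumps.

Let $X\in B_n$, and suppose that node $w$ of the cycle is updated. The $2n$ jumps of its successor cut $[0,\tau]$ into $2n+1$ gaps, of lengths $\delta_0,\dots,\delta_{2n}$. Each gap contains at most one point of $J_w(X)$. At both ends of each gap, admissibility forces $X_w'\in\{0,d\}$.

If $X'_w$ uses only shortcuts, then $X'\in B_n$, since the order is forced and the successor fixes the number of rounds. Otherwise $X'_w$ makes a free step in some gap. It must then make at least $d$ jumps in that gap to return to $\{0,d\}$. So $V$ has at least $d-1$ points there. Consequently,

$$
A(X,B_n^c)\le\sum_{w=1}^\ell\pi_w\sum_{i=0}^{2n}(r^{\max}\delta_i)^{d-1},
$$

where the $\delta_i$ depend on $w$.

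On $B_n$ only the exponential factor in (1) varies. Under $\Pi(\cdot\mid B_n)$, the jump times therefore have density at most $C$ with respect to the law of $2\ell n$ uniform order statistics. A gap consists of at most $\ell$ spacings, so $\mathbb E(\delta_i^{d-1}\mid B_n)\le Cn^{1-d}$. Thus $\Phi(B_n)\le Cn^{2-d}\Pi(B_n)$.

For all $n$ above some $n_0$, Lemma 8 and (2) now give

$$
\gamma(m)\ge\exp\big(-Cn\log n-Cmn^{2-d}\big).
$$

Take $n=n_0+\lceil m^{1/(d-1)}\rceil$. ∎

**Remark 9.** The observation at time $\tau$ can be replaced by a fully observed node. Extend the time interval and add a child of the ring that can jump only when all ring nodes are at $0$. Suppose it is seen to jump once, at time $\tau$. The estimates are unchanged if $B_n$ prescribes the word of the first period. There is still one class, since later jumps can be deleted one by one, starting with the last. Thus Assumption 4 cannot be omitted from Theorem 9 of Miasojedow and Niemiro (2017), even for their form of evidence.

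**Remark 10.** Under (F) there is only one class if each set $\{G_j>0\}$ is a product of subsets of the spaces $\mathcal S_w$. Given two trajectories, make all their jumps free and then exchange their paths one node at a time.

## 5. Geometrically ergodic networks

We say that a hidden node $w$ *blocks* another hidden node $w'$ if changing the state of $w$ alone can turn a positive intensity of $w'$ into zero. Condition (F) is not assumed in this section.

**Theorem 11.** *Assume at least one of the following.*

1. *The blocking relation has no directed cycle.*
2. *Each hidden node $w$ has a state $s_w^*$ which lies on every cycle of its possible transitions, and changing the state of $w$ to $s_w^*$ never turns a positive intensity of another hidden node into zero.*
3. *The functions $G_1,\dots,G_k$ are strictly positive.*

*Then there are finitely many classes, and the sampler is geometrically ergodic on each of them.*

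Assumption 2 covers SIS, SIR, SIRS and SEIRS epidemics on any finite contact graph, with $s_w^*$ the infectious state. Assumption 1 and Theorem 2 together give a characterisation of graphs. The sampler is geometrically ergodic on every class, for all intensities and all evidence, if and only if the hidden nodes span no directed cycle.

Let $a\in J_w(X)$. Let $b>a$ be either a jump time of $w$ with $X_w(b)=X_w(a-)$, or $b=\tau$. Replace $X_w$ on $[a,b]$ by the constant $X_w(a-)$. We call this an *$H$-erasure* if the result is admissible and $[a,b]$ contains at most $H$ jumps of $X$. An erasure needs no new jump times.

**Lemma 12.** *Under any of the assumptions of Theorem 11, there is $H$ such that every $X$ with $|X|>kH$ has an $H$-erasure.*

*Proof.* Under Assumption 3, erase the last jump, with $b=\tau$. In the other cases put $\sigma=\max_{w\in\mathcal W}|\mathcal S_w|$ and consider $H$ consecutive jumps in one period. Erasing a loop among them changes no factor $G_j$.

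Under Assumption 2 take $H=(2\sigma+1)|\mathcal W|$. Some node $w$ makes at least $2\sigma+1$ of these jumps, and so passes through $2\sigma+2$ successive states. Any $\sigma+1$ successive states contain a cycle, and hence contain $s_w^*$. Thus $w$ visits $s_w^*$ twice, and the loop between the visits can be erased.

Under Assumption 1, number the hidden nodes so that each blocks only nodes with larger numbers. We claim that any $\sigma^i$ consecutive jumps in a period, all made by nodes in $[1:i]$, contain a loop that can be erased.

If node $i$ makes at least $\sigma$ of them, it repeats a state. No node that it blocks jumps in this stretch, so the loop can be erased. This covers $i=1$. Otherwise the jumps of node $i$ split the stretch into at most $\sigma$ pieces. These contain at least $\sigma^i-\sigma+1$ jumps in total, so one contains at least $\sigma^{i-1}$, and induction applies. Take $H=\sigma^{|\mathcal W|}$. ∎

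**Proposition 13** (Poincaré Inequality). *Suppose that every $X$ with $|X|>h$ has an $H$-erasure. Then there are finitely many classes, and on each of them $\int f^2d\Pi\le C\mathcal E(f)$ for all centred $f$.*

*Proof.* Every class meets $\{|X|\le h\}$, which proves the first claim.

For $|X|>h$, let $\varphi(X)$ be the result of an $H$-erasure chosen according to the word of $X$. Let $e(X)$ be the least $i\ge0$ with $|\varphi^i(X)|\le h$. Define

$$
\Delta(X)=\begin{cases}f(X)-f(\varphi(X))&\text{if }|X|>h,\\ f(X)&\text{if }|X|\le h.\end{cases}
$$

Then $f(X)=\sum_{i=0}^{e(X)}\Delta(\varphi^i(X))$.

Consider the pairs $(X,\varphi(X))$ in which node $w$ is changed, together with their exchanges. They satisfy Lemma 3. Indeed, given the first member, there is at most one pair with $V=\emptyset$, and there are at most $|\mathcal S|^H$ pairs with any given $V\ne\emptyset$. On the graph of $\varphi$, the measure $\Lambda_w$ is $\lambda(dX)$. Together with Proposition 5, this gives

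$$
\|\Delta\|^2\le C\mathcal E(f).
\tag{8}
$$

Describe a trajectory by its initial state and one record $(t,w,X_w(t))$ for each jump. There are $b=\sum_{w\in\mathcal W}|\mathcal S_w|$ possible labels for a record. The trajectory $Z=\varphi^i(X)$ is obtained by deleting at least $i$ records from $X$. By (3), $p(X)\le C_H^ip(Z)$.

Bound $\Delta(\varphi^i(X))^2p(\varphi^i(X))$ by the sum of $\Delta(Z)^2p(Z)$ over all admissible $Z$ obtainable by deleting at least $i$ records. Integrating separately over the kept and the deleted records, we get

$$
\int_{e(X)\ge i}\Delta(\varphi^i(X))^2\,\Pi(dX)
\le C_H^i\sum_{n\ge i}\frac{(b\tau)^n}{n!}\,\|\Delta\|^2
\le e^{b\tau}\frac{(C_Hb\tau)^i}{i!}\,\|\Delta\|^2 .
$$

The square roots of these coefficients are summable. Minkowski's inequality gives $\|f\|\le C\|\Delta\|$, and (8) completes the proof. ∎

Lemma 12 and Proposition 13 give a spectral gap on each class. Since $A\ge0$, Theorem 11 follows from Lemma 1 and the equivalence recalled in Section 3.

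## 6. General networks

The networks in this section have two nodes and intensities in $\{0,1\}$. The evidence is a single observation at time $\tau=1$, with likelihood in $\{0,1\}$. All statements hold for every tuning of the algorithm.

**Theorem 14.**

1. *Deciding whether the sampler for such a network is irreducible is $\Pi^0_2$-complete. For one network, whose nodes have $18$ and $24$ states, irreducibility is equivalent to the $3n+1$ conjecture.*
2. *For every computable sequence of positive rationals $\varrho_m\to0$, there is a network with an irreducible sampler such that $\limsup_m\gamma(m)/\varrho_m=\infty$.*
3. *For every integer $K\ge2$, there is an explicit network with an irreducible sampler and $\gamma(m)\ge m^{-1/(K-1)-o(1)}$. If $K\ge4$, the sample average of some indicator function has infinite asymptotic variance.*

A *Collatz map* is a map $g:\{2,3,\dots\}\to\{1,2,\dots\}$ that is affine on each residue class modulo some $D$. We call it *terminating* if every orbit reaches $1$. We use the following result: deciding whether a Collatz map is terminating is $\Pi_2^0$-complete (Kurtz and Simon, 2007; see also Endrullis, Grabmayer and Hendriks, 2009, Theorem 2.2 and the discussion following it). In particular, termination is not equivalent to any condition of the form $\exists M\,\forall n\,\Psi(g,M,n)$ with $\Psi$ decidable.

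Let $\Gamma_g$ be the multigraph on the positive integers with one edge $\{h_{i,-}(q),h_{i,+}(q)\}$ for each $i\in[1:D+1]$ and $q\ge0$, where

$$
h_{1,\pm}(q)=1,\qquad h_{i,-}(q)=Dq+i,\quad h_{i,+}(q)=g(Dq+i)\quad(i\ge2).
$$

These are affine functions with nonnegative integer coefficients. The edges are the pairs $\{n,g(n)\}$ and loops at $1$. For $n\ge2$, the orbit of $n$ reaches $1$ if and only if the orbit of $g(n)$ does. So $\Gamma_g$ is connected if and only if $g$ is terminating.

We build a network whose nodes behave like two meshed gears. Fix integers $K\ge1$ and $P$, with $P$ larger than $K$ and than all the coefficients above.

Node 1 has states $(\mu,x)$, with $\mu\in[0:D+1]$ and $x\in\mathbb Z_P$. Node 2 has states $(\nu,y)$, with $\nu\in[1:D+1]\times\{-,+\}$ and $y\in\mathbb Z_P$. The *modes* $\mu,\nu$ are constant along a trajectory. The following $4(D+1)$ pairs of modes are *meshed*, each with an associated affine function $h$:

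$$
\big(0,(i,\pm)\big)\ \text{ with }h=h_{i,\pm};\qquad\big(i,(i,\pm)\big)\ \text{ with }h(q)=Kq .
$$

For a meshed pair, exactly one transition has positive intensity. It is $x\to x+1$ if $x\not\equiv h(y)\pmod P$, and $y\to y+1$ otherwise. For other pairs all intensities vanish.

Initially $x=y=0$, and the modes are uniformly distributed over the meshed pairs. The evidence is that $x\equiv h(y)\pmod P$ at time $1$.

**Lemma 15.** *The classes of this network correspond bijectively to the connected components of $\Gamma_g$.*

*Proof.* Given the modes, the order of the jumps is forced. Node 1 first makes $h(0)$ jumps, and it makes $h(1)-h(0)$ more after each jump of node 2. The evidence says that the last such series is complete.

The cells are therefore the triples $(\mu,\nu,q)$ with $(\mu,\nu)$ meshed and $q\ge0$. In such a cell node 2 makes $q$ jumps and node 1 makes $h(q)$ jumps. Two cells are adjacent exactly when they have the same $(\nu,q)$ or the same $(\mu,h(q))$.

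Thus the edge indexed by $(i,q)$ corresponds to the chain of four cells

$$
\big(0,(i,-),q\big),\quad\big(i,(i,-),q\big),\quad\big(i,(i,+),q\big),\quad\big(0,(i,+),q\big).
$$

Call $h(q)$ the *value* of a cell with $\mu=0$. The values at the ends of the chain are the endpoints of the edge. The only further adjacencies join cells with $\mu=0$ and equal values. Every vertex of $\Gamma_g$ lies on an edge, so the lemma follows. ∎

*Proof of Theorem 14.* **Part 1.** By Lemma 1, irreducibility means that for all pairs of cells there is a finite chain joining them. This is a $\Pi_2^0$ condition. Hardness follows from Lemma 15.

For the $3n+1$ problem, use the two families of edges $\{2q+2,q+1\}$ and $\{2q+3,3q+5\}$. The loops can be omitted, because $1$ already lies on an edge. With $K=1$ and $P=6$, the nodes have $3\cdot6$ and $4\cdot6$ states.

**Part 2.** Take $K=1$. The total intensity of the network is always one, so

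$$
\Pi(\mu,\nu,q)=\frac1{z\,(q+h(q))!},\qquad1\le z\le12(D+1).
$$

The lower bound on $z$ comes from the cell $(1,(1,-),0)$, which has no jumps. The upper bound holds because $q+h(q)$ is strictly increasing for each meshed pair. For the same reason,

$$
\Pi(|X|>N)\le4(D+1)\sum_{j>N}\frac1{j!}\le\frac{4(D+1)}{N!},\qquad N\ge1.
$$

Given $g$, an integer $M\ge1$ and $n\ge2$, put $v_0=[144(D+1)^2(2n)!]^{-1}$. Let $m\ge1$ be least with $M^2\varrho_m^2<v_0/4$. Let $N=N(g,M,n)\ge n$ be least with $4(D+1)m/N!\le v_0/2$. These numbers are computable. Let $\Psi(g,M,n)$ be the decidable statement that $n$ is connected to $1$ in the subgraph of $\Gamma_g$ induced by $[1:N]$.

We claim that if $g$ is terminating and $\gamma(j)\le M\varrho_j$ for all $j$, then $\Psi(g,M,n)$ holds for all $n\ge2$. Suppose it fails for some $n$. Let $U$ be the component of $n$ in that subgraph, so that $1\notin U$. Let $B$ be the union of the cells of all edges with an endpoint in $U$.

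The set $B$ contains a cell of value $n$ with at most $2n$ jumps, and its complement contains $(1,(1,-),0)$. Hence $\Pi(B)\Pi(B^c)\ge v_0$. The sampler can leave $B$ only from a cell whose value is a neighbour of $U$ outside $U$. Such a value exceeds $N$, so $\Phi(B)\le\Pi(|X|>N)$. Lemma 8 gives

$$
\gamma(m)\ge\sqrt{v_0}\,\big(1-m\Phi(B)/v_0\big)\ge\sqrt{v_0}/2>M\varrho_m ,
$$

a contradiction. This proves the claim.

Suppose now that every terminating $g$ had $\gamma(m)=O(\varrho_m)$ for some tuning. By the claim, termination would imply $\exists M\,\forall n\,\Psi(g,M,n)$. Conversely, this condition makes $\Gamma_g$ connected, and so implies termination. The resulting equivalence contradicts $\Pi_2^0$-completeness.

**Part 3.** Take $g(n)=n-1$ and $D=1$. The sampler is irreducible by Lemma 15. For $n\ge3$, let $B_n$ be the union of the two cells of value $n$. They have $2n-2$ and $2n-1$ jumps. Every adjacent cell outside $B_n$ has at least $(K+1)(n-2)$ jumps. By stationarity and (2),

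$$
\Pi(B_n)=n^{-(2+o(1))n},\qquad
\Phi(B_n)\le\Pi\big(|X|\ge(K+1)(n-2)\big)\le n^{-(K+1+o(1))n}.
$$

We can therefore choose $n=n(m)$ so that $(K-1)n\log n=(1+o(1))\log m$ and $m\Phi(B_n)\le\frac12\Pi(B_n)\Pi(B_n^c)$. Lemma 8 gives

$$
\gamma(m)\ge n^{-(1+o(1))n}=m^{-1/(K-1)-o(1)}.
$$

Finally, let $f=\mathbb I(\mu=0)-\Pi(\mu=0)$ and $f_n=\mathbb I_{B_n}-\Pi(B_n)$. The spectral theorem and the Cauchy–Schwarz inequality give

$$
\sum_{m\ge0}\langle f,A^mf\rangle\ \ge\ \frac{\langle f,f_n\rangle^2}{\mathcal E(f_n)}
=\frac{\Pi(B_n)^2\,\Pi(\mu\ne0)^2}{\Phi(B_n)}\ \ge\ n^{(K-3-o(1))n}.
$$

For $K\ge4$ the right side is unbounded. The autocovariances $\langle f,A^mf\rangle$ are nonnegative, so the asymptotic variance is infinite. ∎

**Remark 16.** The lower bounds in this section use only that the kernel is reversible, is positive semidefinite and changes one node at a time. They apply equally to the random scan sampler of El-Hay, Friedman and Kupferman (2008), which has no virtual jumps.

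**Remark 17.** We have not determined the best exponent $\alpha$ for a given network, nor the dependence of the constants on $\tau$ and the evidence. Theorem 11 gives convergence from almost every initial trajectory, whereas the drift argument of Miasojedow and Niemiro covers every initial trajectory in their setting.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50** 3592–3618.

Balasubramanian, S., Gopalakrishnan, S., Khudorozhkov, A. and Lake, E. (2023). Glassy word problems: ultraslow relaxation, Hilbert space jamming, and computational complexity. arXiv:2312.04562.

Conway, J. H. (1972). Unpredictable iterations. In *Proceedings of the Number Theory Conference, Boulder* 49–52.

Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* **3** 696–730.

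Dijkstra, E. W. (1974). Self-stabilizing systems in spite of distributed control. *Comm. ACM* **17** 643–644.

El-Hay, T., Friedman, N. and Kupferman, R. (2008). Gibbs sampling in factorized continuous-time Markov processes. In *Proceedings of UAI 2008* 169–178.

Endrullis, J., Grabmayer, C. and Hendriks, D. (2009). Complexity of Fractran and productivity. arXiv:0903.4366.

Fintzi, J., Cui, X., Wakefield, J. and Minin, V. N. (2017). Efficient data augmentation for fitting stochastic epidemic models to prevalence data. *J. Comput. Graph. Statist.* **26** 918–929.

Gamarnik, D. (2002). Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results. arXiv:math/0204268.

Hastings, M. B. and Freedman, M. H. (2013). Obstructions to classically simulating the quantum adiabatic algorithm. arXiv:1302.5733.

Kurtz, S. A. and Simon, J. (2007). The undecidability of the generalized Collatz problem. In *Theory and Applications of Models of Computation*, LNCS **4484** 542–553.

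Miasojedow, B. and Niemiro, W. (2016). Geometric ergodicity of Rao and Teh's algorithm for homogeneous Markov jump processes. *Statist. Probab. Lett.* **113** 1–6.

Miasojedow, B. and Niemiro, W. (2017). Geometric ergodicity of Rao and Teh's algorithm for Markov jump processes and CTBNs. *Electron. J. Stat.* **11** 4629–4648. Theorem numbers refer to arXiv:1606.08160.

Nodelman, U., Shelton, C. R. and Koller, D. (2002). Continuous time Bayesian networks. In *Proceedings of UAI 2002* 378–387.

Rao, V. and Teh, Y. W. (2012). MCMC for continuous-time discrete-state systems. In *Advances in Neural Information Processing Systems* 701–709.

Rao, V. and Teh, Y. W. (2013). Fast MCMC sampling for Markov jump processes and extensions. *J. Mach. Learn. Res.* **14** 3295–3320.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2** 13–25.

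Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* **38A** 37–41.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.

Schweder, T. (1970). Composable Markov processes. *J. Appl. Probab.* **7** 400–410.

Zhang, B. and Rao, V. (2021). Efficient parameter sampling for Markov jump processes. *J. Comput. Graph. Statist.* **30** 25–42.
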